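# On the Benefits of Large Learning Rates at Moderate Accuracy: Sharp and Gap-Free Bounds for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient descent on a quadratic is stopped at a prescribed training loss, a learning rate close to the divergence threshold can give a much better estimator than a small one. Beugnot, Mairal and Rudi (2022) quantified this gain, assuming that the target loss and the model error are exponentially small in the condition number. We remove this restriction. Our bound holds in any dimension, needs no spectral gap, and depends on an effective condition number that is optimal for each problem. For slowly decaying training curves, we also give matching upper and lower bounds on the Hilbert-norm error at every stable learning rate. In kernel regression with noisy samples, this yields a sharp critical learning rate. At the same training loss, large steps attain the minimax rate in Hilbert norm while small steps are polynomially worse.

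## 1 Introduction

The learning rate of gradient descent affects both the speed of optimization and the quality of the resulting estimator. This is well documented for neural networks (Li et al., 2019), and it already occurs for convex problems. We work in the model of Beugnot et al. (2022), where the training loss and the risk are quadratic forms on a separable Hilbert space $\mathcal H$:
$$F(\theta)=\tfrac12\|\theta-\theta^\star\|_T^2,\qquad R(\theta)=\tfrac12\|\theta-\nu^\star\|_U^2. \tag{1}$$
Here $\|\theta\|_T^2=\langle\theta,T\theta\rangle$, and both operators have norm one. Gradient descent is stopped once $F\le\alpha$. A small step $\eta_s$ returns $\theta_s$, and a big step $\eta_b$ returns $\theta_b$.

Suppose that $T$ has eigenvalues $1=\sigma_1>\dots>\sigma_n>0$ and that $\eta_s<2/(1+\sigma_n)<\eta_b<2$. With $\kappa_T,\kappa_U$ the condition numbers, the main theorem of Beugnot et al. states that
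$$R(\theta_b)\le34\,\frac{\kappa_U}{\kappa_T}\,R(\theta_s). \tag{2}$$
It assumes that both final losses are at least $\alpha/2$, that
$$\frac{R(\theta^\star)}{\alpha}\le\min\Big\{\frac14,\frac{\kappa_T}{72\kappa_U}\Big\}, \tag{3}$$
and that $\alpha$ is below a threshold $\alpha_1$ depending on the spectral gaps. This threshold satisfies $\alpha_1\le F(\theta_0)(4\kappa_T)^{1-\kappa_T/2}$ for $\kappa_T>2$ (Appendix B). For the value $\kappa_T=1.3\cdot10^4$ of their experiments, the model error $R(\theta^\star)$ must therefore be below $10^{-30000}F(\theta_0)$. We ask what happens at statistically meaningful accuracies.

**Theorem 1 (Informal version of the main result).** *Let $D(\tau)$ be half the squared distance to $\theta^\star$ along gradient flow. Let $\tau_\alpha$ be the time at which the flow reaches loss $\alpha$, and put $\kappa_\alpha=D(\tau_\alpha)/\alpha$. For every $\alpha$ below the initial loss on the top eigenspace, small enough and big enough stable steps satisfy*
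$$R(\theta_b)\lesssim\frac{\kappa_U}{\kappa_\alpha}R(\theta_s)$$
*if the model error is small compared with $\alpha$. If moreover $\tau_\alpha\gg\log^2(1/\alpha)$, the estimator obtained with any step $\eta=2/(1+\delta)$, $\delta>0$, satisfies*
$$\tfrac12\|\theta-\theta^\star\|^2\approx\alpha+D\Big(\max\Big\{\tau_\alpha,\frac{\log(1/\alpha)}{2\delta}\Big\}\Big).$$

**Example (Power laws).** For kernel problems one typically has $D(\tau)\asymp\tau^{-\beta}$, while $\kappa_T$ is infinite or grows with the sample size. Then $\kappa_\alpha\asymp\alpha^{-1/(1+\beta)}$. Small steps have error of order $\alpha^{\beta/(1+\beta)}$, and big steps have error of order $\alpha$.

**Summary of contributions.** Theorem 2 removes the condition $\alpha\le\alpha_1$, the finite dimension, the spectral gaps and the assumption on the final losses. It also gives a converse, which locates the learning rate at which the benefit begins. Corollary 3 returns to the setting of (2): it gives the full gain for polynomially small $\alpha$, and lowers the constant to $4$ when $\alpha\le\alpha_1$. Theorem 4 and Proposition 5 prove separations between big and small steps for i.i.d. samples, in regression and in classification.

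## 2 Related Work

**Large learning rates in convex problems.** The mechanism is not ours: large steps leave the residual on the top eigenvectors, where a given loss costs the least distance. It appears in the two-dimensional example of Nakkiran (2020). Wu et al. (2021) and Luo et al. (2022) established it for annealed stochastic gradient descent with nearly orthogonal features. The closest work is that of Beugnot et al. (2022), who also note that their experiments call for a finer analysis than alignment with one eigenvector. Bégout et al. (2026) prove asymptotic alignment with extreme Hessian eigenspaces beyond quadratics. These results all compare iterates that have aligned with an end of the spectrum, whereas we need no alignment for small steps. Ranade and Sahai (2026) study a different benefit of large steps, in which the training error stays large.

**Early stopping with kernels.** Rates for early stopping are classical (Yao et al., 2007), and the minimax rates in Hilbert norm are known (Blanchard and Mücke, 2018). Stopping at a given training loss is the discrepancy principle, analyzed for spectral filters by Celisse and Wahl (2021). Our question is how the stopped iterate depends on the step size. The link between Hilbert norm and exponentially small classification error comes from Pillaud-Vivien et al. (2018).

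**Tools.** We use the spectral measure of the initial error, as in Velikanov and Yarotsky (2024). We combine it with the log-convexity of linear flows (Agmon and Nirenberg, 1963) and a single-crossing argument in the style of Karlin and Novikoff (1963). Lemma 7 is in the spirit of gap-free analyses of the power method (Kuczyński and Woźniakowski, 1992).

## 3 Main Result

### 3.1 Settings and notations

**Assumption 1 (Operators).** $T$ is self-adjoint and positive semidefinite, and $\|T\|=1$ is an eigenvalue. Moreover $\kappa_U^{-1}I\preceq U\preceq I$.

Let $E(\theta)=\frac12\|\theta-\theta^\star\|^2$, $E_0=E(\theta_0)$ and $F_0=F(\theta_0)$. Let $P_1$ be the projection on the top eigenspace of $T$, and $w_1=\frac12\|P_1(\theta_0-\theta^\star)\|^2$. Then $w_1\le F_0\le E_0$.

**Assumption 2 (Target accuracy).** $0<\alpha<w_1$.

**Gradient descent updates.** For $\eta\in(0,2)$, the iterates are $\theta_t=\theta^\star+(I-\eta T)^t(\theta_0-\theta^\star)$. We write $\theta^{(\eta)}$ for the first one with $F\le\alpha$, and set $\theta_s=\theta^{(\eta_s)}$, $\theta_b=\theta^{(\eta_b)}$. The stability margin of $\eta$ is $\delta=2/\eta-1$.

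**Gradient flow.** Let $f(\tau)$ and $D(\tau)$ be the values of $F$ and $E$ at $\theta^\star+e^{-\tau T}(\theta_0-\theta^\star)$. Define $\tau_\alpha$ by $f(\tau_\alpha)=\alpha$. The *effective condition number* is $\kappa_\alpha=D(\tau_\alpha)/\alpha$. Given a free parameter $\varepsilon\in(0,1)$, put
$$\ell=\log\frac{w_1}{\alpha},\qquad\Lambda=\log\frac{E_0}{\varepsilon\alpha},\qquad\lambda=\frac{\Lambda}{2\tau_\alpha}.$$
The number $\lambda$ takes over the role of $\sigma_n$.

**Constants.** For $\eta_b\in(1,2)$ with margin $\delta_b$, let
$$\omega=\log\frac1{\eta_b-1},\qquad t_*=\frac{\ell}{2\omega},\qquad\Delta=\tfrac12\big\|(I-\eta_bT)_+^{t_*}(\theta_0-\theta^\star)\big\|^2,$$
where $(\cdot)_+$ is the positive part. Since $\omega=\int_0^{\delta_b}\frac{2\,du}{1-u^2}$ and $(1-x)_+\le e^{-x}$,
$$\omega\le\frac{2\delta_b}{1-\delta_b^2},\qquad\Delta\le D(\eta_bt_*)\le D\Big(\frac{(1-\delta_b)\ell}{2\delta_b}\Big). \tag{4}$$
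Finally, set
$$c_s=(1-\eta_s\lambda)_+^2-\varepsilon,\qquad c_b=1+\frac{\omega}{\ell}\log\frac{F_0}{w_1}+\frac\Delta\alpha,\qquad\rho=\frac{R(\theta^\star)}\alpha .$$

### 3.2 The Main Theorem

**Theorem 2 (Benefits of large learning rates at moderate accuracy).** *Let Assumptions 1 and 2 hold.*

*(a) If $0<\eta_s\le2/(1+\lambda)$ and $1<\eta_b<2$, then $E(\theta_s)\ge c_s\kappa_\alpha\alpha$ and $E(\theta_b)\le c_b\alpha$. If also $c_s>\rho\kappa_U/\kappa_\alpha$, then*
$$R(\theta_b)\le\left(\frac{\sqrt{c_b}+\sqrt\rho}{\sqrt{c_s}-\sqrt{\rho\kappa_U/\kappa_\alpha}}\right)^2\frac{\kappa_U}{\kappa_\alpha}\,R(\theta_s). \tag{5}$$

*(b) Suppose that $\ell\ge1$ and $\gamma:=\varepsilon+\lambda\Lambda\le1/10$. Then for every $\eta=2/(1+\delta)\in(0,2)$,*
$$(1-5\gamma)\big[\alpha+D(\tau^+)\big]\le E(\theta^{(\eta)})\le(1+5\gamma)\big[\alpha+D(\tau^-)\big], \tag{6}$$
*where*
$$\tau^+=\max\Big\{\tau_\alpha,\frac{\Lambda}{2\delta}\Big\},\qquad\tau^-=\max\Big\{\tau_\alpha,\frac{(1-\delta)\ell}{2\delta}\Big\}.$$

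If $\alpha\to0$ with $\tau_\alpha/\log^2(1/\alpha)\to\infty$, the choice $\varepsilon=1/\log(1/\alpha)$ gives $\gamma\to0$ and $\tau^+/\tau^-\to1$, uniformly in $\eta$.

We now specialize (5) to the setting of (2). Let $w_n$ be the part of $F_0$ carried by the eigenspace of the smallest eigenvalue $\sigma_n=1/\kappa_T$. The bound (2) asserts no benefit when $\kappa_T<34$, so we leave that case aside.

**Corollary 3 (Finite dimension).** *Let $\mathcal H$ be finite dimensional. Suppose that Assumption 1 and (3) hold, that $34\le\kappa_T<\infty$, and that $w_1,w_n>0$.*

*(i) If $\eta_s\le2/(1+2\sigma_n)$, $\;2/(1+\sigma_n/2)\le\eta_b<2$ and $\alpha\le\min\{w_1,w_n\}^2/(100E_0)$, then*
$$R(\theta_b)\le10\,\frac{\kappa_U}{\kappa_T}R(\theta_s).$$

*(ii) Under the hypotheses of (2), with $\eta_s\le2/(1+\sigma_{n-1})$, the constant $34$ can be replaced by $4$.*

The condition on $\eta_s$ in (ii) is used implicitly by Beugnot et al., whose proof takes $1-\eta_s\sigma_{n-1}$ as the second largest attenuation coefficient. Without it, (2) can fail (Appendix B).

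### 3.3 Discussion

**Size of the effective condition number.** Let $W(u)$ be the part of $F_0$ carried by the spectrum in $[0,u]$. Lemma 6 shows that, whenever $W(u)>\alpha$,
$$\kappa_\alpha\ge\frac{2\tau_\alpha}{\log(F_0/\alpha)}\ge\frac1u\,\frac{\log(W(u)/\alpha)}{\log(F_0/\alpha)}. \tag{7}$$
The middle term can be read off the training curve of the flow. In finite dimension $\kappa_\alpha\le\kappa_T$, and (7) gives $\kappa_\alpha\to\kappa_T$ as $\alpha\to0$ when $w_n>0$.

**Optimality.** Let $T$ be injective and $\rho=0$. The squared factor in (5) tends to $1$ as $\eta_s\to0$, $\eta_b\to2$ and then $\varepsilon\to0$. Conversely, for every such $T,\theta_0,\alpha$ and every $\kappa_U$, some $U$ makes the limiting risk ratio at least $\kappa_U/(\kappa_\alpha+\kappa_U-1)$ (Appendix A.5). For $U=I$ the limit is thus exactly $1/\kappa_\alpha$.

**The critical learning rate.** Under the hypotheses of (b), all steps up to $2/(1+\lambda)$ have the same Hilbert-norm error up to factors $1\pm5\gamma$. The benefit begins near that value, which does not involve $\sigma_n$.

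**What is being compared.** As in (2), both runs stop at the same training loss. A big step delays the stopping time by keeping the loss on the top of the spectrum. A small step run for longer could reach the same error, and we make no claim against it.

### 3.4 Sketch of proof for the main result

With a big step, the top eigenspace forces at least $t_*$ iterations. During this time the lower part of the spectrum is optimized. Jensen's inequality shows that the loss on the upper part concentrates near $\sigma=1$.

With a small step, nearly all the final loss lies on $[0,\lambda]$. On this interval the attenuation is log-concave in $\sigma$, so it crosses the exponential attenuation of gradient flow only once. At equal loss, it must therefore leave at least as much distance as the flow.

## 4 Consequences for Kernel Regression

### 4.1 Background

Let $(x_i,y_i)_{i\le n}$ be i.i.d., and let $\mathcal H$ be a separable reproducing kernel Hilbert space with feature map $\phi$. Define
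$$\hat F(\theta)=\frac1{2n}\sum_{i=1}^n(\theta(x_i)-y_i)^2,\qquad T=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i),\qquad\Sigma=\mathbb E\,T .$$

**Assumption 3 (Data).** $\|\phi(x)\|\le C_K$, $\operatorname{Var}(y|x)\le v$, and $\mathbb E[y|x]=\nu^\star(x)$ for some $\nu^\star\in\mathcal H$. The top eigenvalue of $\Sigma$ is normalized to $1$ and is simple. Its eigenvector is not orthogonal to $\nu^\star$.

**Assumption 4 (Source and capacity).** For some $A,\beta>0$ and $p\in(0,1]$, we have $\frac12\|e^{-\tau\Sigma}\nu^\star\|^2\sim A\tau^{-\beta}$ as $\tau\to\infty$, and $\operatorname{tr}\Sigma(\Sigma+u)^{-1}=O(u^{-p})$ as $u\to0$.

We use the Hilbert risk $R(\theta)=\frac12\|\theta-\nu^\star\|^2$. Put $M_n=n^{1/(1+\beta+p)}$ and $\psi_n=M_n^{-\beta}$. Then $\psi_n$ is the minimax rate for source exponent $\beta/2$ and eigenvalue decay $i^{-1/p}$ (Blanchard and Mücke, 2018).

Gradient descent on $\hat F$ starts at $0$ and stops once $\hat F(\theta_t)\le\hat F(\nu^\star)+\alpha$. Thus $\alpha$ measures the common training loss from the noise level; this is a parametrization, not a data-driven rule. No minimizer of $\hat F$ is assumed to have small risk, so condition (3) is dropped as well.

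### 4.2 The risk as a function of the learning rate

**Theorem 4 (Regression).** *Let Assumptions 3 and 4 hold. Let $\alpha_n\to0$ and $\delta_n$ be positive deterministic sequences, and put*
$$\tau_n^0=\Big(\frac{A\beta}{2\alpha_n}\Big)^{1/(1+\beta)},\qquad\tau_n=\max\Big\{\tau_n^0,\frac{\log(1/\alpha_n)}{2\delta_n}\Big\}.$$
*Suppose that $\psi_n=O(\alpha_n)$ and $\tau_n=O(M_n)$. The estimator $\hat\theta$ obtained with step $2/((1+\delta_n)\|T\|)$ and level $\alpha_n$ satisfies*
$$\sqrt{R(\hat\theta)}=(1+o_P(1))\sqrt{\alpha_n+A\tau_n^{-\beta}}+O_P\big(\sqrt{\psi_n}\big).$$

The critical margin is $\delta_n^c=\log(1/\alpha_n)/(2\tau_n^0)$, and there are three regimes.

- If $\delta_n\ge\delta_n^c$, the risk is asymptotic to $A(\tau_n^0)^{-\beta}\asymp\alpha_n^{\beta/(1+\beta)}$, whatever the step.
- If $\delta_n=\delta_n^c/k$ with $k>1$ fixed, this risk is divided by $k^\beta$.
- If $\delta_n\asymp\log(1/\alpha_n)/M_n$, the risk is $O_P(\alpha_n)$.

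At $\alpha_n=\psi_n$, big steps therefore attain the minimax rate, while small steps have risk of order $\psi_n^{\beta/(1+\beta)}$.

Beugnot et al. argue informally that a gain in Hilbert norm should improve the classification error exponentially. The next result proves a separation of this kind. In it, $w_1$ is computed from $\Sigma$ and $\nu^\star$, and neither $\alpha$ nor the step $\eta$ depends on $n$.

**Proposition 5 (Classification).** *Let Assumption 3 hold, with $y\in\{-1,1\}$ and $|\nu^\star(x)|\ge m>0$ almost surely.*

*(i) Let $0<\alpha<\min\{w_1,m^2/(2C_K^2)\}$. For every $\eta<2$ close enough to $2$, there is $c>0$ such that the stopped iterate has zero excess classification error with probability at least $1-4e^{-cn}$.*

*(ii) For every small enough $\alpha$, there is a distribution to which (i) applies and for which, with probability tending to one, every $\eta\le1.9$ gives excess classification error at least $\alpha/2$.*

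## 5 Conclusion

At a given training loss, the gain from a large learning rate is governed by $\kappa_\alpha$, and it begins at a step size determined by the gradient flow time $\tau_\alpha$. Neither quantity requires a smallest eigenvalue or a spectral gap, which is why the results apply to noisy samples. Our proofs use the quadratic loss and full gradients. Extending (6) to other losses or to stochastic updates is left open.

## Overview of the appendix

- Appendix A proves Theorem 2 and its optimality.
- Appendix B proves Corollary 3 and the claims about $\alpha_1$.
- Appendix C proves Theorem 4.
- Appendix D proves Proposition 5.

## A Proof of main result

### A.1 Definitions and gradient flow

Let $\mu(S)=\frac12\|\mathbf 1_S(T)(\theta_0-\theta^\star)\|^2$. This is a measure on $[0,1]$ with total mass $E_0$ and $\mu(\{1\})=w_1$. With $r_t(\sigma)=(1-\eta\sigma)^t$,
$$E(\theta_t)=\int r_t^2\,d\mu,\qquad F(\theta_t)=\int\sigma r_t^2\,d\mu,$$
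$$D(\tau)=\int e^{-2\tau\sigma}d\mu,\qquad f(\tau)=\int\sigma e^{-2\tau\sigma}d\mu .$$
Both $F(\theta_t)$ and $f(\tau)$ decrease to $0$, the latter strictly. Hence $\tau_\alpha$ and the stopping time, denoted by $N\ge1$, are well defined. We often use the identities $\eta-1=1-\eta\delta$ and $E_0e^{-\Lambda}=\varepsilon\alpha$.

**Lemma 6 (Gradient flow).** *The ratio $D/f$ is nondecreasing, (7) holds, and $\alpha\le\lambda D(\tau_\alpha)$.*

*Proof.* We have $D'=-2f$, and Cauchy–Schwarz gives $2f^2\le-Df'$. Hence $(D/f)'\ge0$. On $[0,\tau_\alpha]$ it follows that $-f'/f\ge2f/D\ge2/\kappa_\alpha$. Integrating gives the first inequality of (7). The second follows from $\alpha=f(\tau_\alpha)\ge W(u)e^{-2\tau_\alpha u}$. Finally, $\log(F_0/\alpha)\le\Lambda$ gives $\kappa_\alpha\ge1/\lambda$. ∎

### A.2 An upper bound for big learning rates

**Lemma 7 (Big steps).** *For $\eta=\eta_b\in(1,2)$,*
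$$E(\theta_N)\le c_b\alpha,\qquad F(\theta_N)\ge\alpha\exp\Big(-\frac{2\omega}{\ell}\log\frac{F_0}\alpha\Big).$$

*Proof.* Since $w_1e^{-2\omega N}\le F(\theta_N)\le\alpha$, we have $N\ge t_*$. The interval $[0,1/\eta]$ therefore contributes at most $\Delta$ to $E(\theta_N)$.

Let $S=(1/\eta,1]$ and $L=\int_S\sigma r_N^2d\mu$, so that $w_1e^{-2\omega N}\le L\le\alpha$. Consider the probability measure $d\pi=\mathbf 1_S\,\sigma r_N^2\,d\mu/L$. For $\sigma\in S$, the inequality $\log x\ge1-1/x$ gives
$$\log\frac{\eta-1}{\eta\sigma-1}\ge\frac{\eta(1-\sigma)}{\eta-1}\ge\eta(1-\sigma)\ge\frac1\sigma-1 .$$
By Jensen's inequality,
$$2N\int\Big(\frac1\sigma-1\Big)d\pi\le\int\log\frac{e^{-2\omega N}}{r_N^2}\,d\pi\le\log\frac{e^{-2\omega N}F_0}{L}\le\log\frac{F_0}{w_1}.$$
Thus $S$ contributes $L\int\sigma^{-1}d\pi\le\alpha\big(1+\log(F_0/w_1)/(2t_*)\big)$. This proves the first bound.

The positive sequence $F(\theta_t)$ is log-convex by Cauchy–Schwarz. Therefore
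$$\frac{F(\theta_N)}{F(\theta_{N-1})}\ge\Big(\frac{F(\theta_N)}{F_0}\Big)^{1/N}\ge e^{-2\omega}\Big(\frac{w_1}{F_0}\Big)^{1/t_*}=\exp\Big(-\frac{2\omega}\ell\log\frac{F_0}\alpha\Big).$$
We conclude with $F(\theta_{N-1})>\alpha$. ∎

### A.3 A lower bound for small learning rates

**Lemma 8 (Comparison with the flow).** *Let $q:[0,1]\to[0,1]$ be log-concave, possibly vanishing, with $q(0)=1$. If $L=\int\sigma q\,d\mu\le\alpha$, then $\int q\,d\mu\ge\kappa_\alpha L$.*

*Proof.* Assume $L>0$, and choose $\tau\ge\tau_\alpha$ with $f(\tau)=L$. The function $\log q(\sigma)+2\tau\sigma$ is concave and vanishes at $0$. The set where it is nonnegative is thus an interval, with endpoints $0$ and some $u\le1$. If $u=0$, we would have $L<f(\tau)$, so $u>0$. It follows that
$$(1-\sigma/u)\big(q(\sigma)-e^{-2\tau\sigma}\big)\ge0\quad\text{on }[0,1].$$
Integrating gives $\int q\,d\mu-D(\tau)\ge(L-f(\tau))/u=0$. By Lemma 6, $D(\tau)\ge\kappa_\alpha f(\tau)=\kappa_\alpha L$. ∎

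For $0<u<1/\eta$ and real $t\ge0$, write
$$E^u_t=\int_{[0,u]}r_t^2\,d\mu,\qquad F^u_t=\int_{[0,u]}\sigma r_t^2\,d\mu,$$
and define $t_u$ by $(1-\eta u)^{2t_u}=e^{-\Lambda}$. Lemma 8 with $q=r_N^2\mathbf 1_{[0,u]}$ yields
$$E(\theta_N)\ge\kappa_\alpha F^u_N. \tag{8}$$

**Lemma 9 (The bottom of the spectrum).** *Let $0<u<1/\eta$.*

*(i) If $t\le t_u$, then $E_t^u\ge D(\frac\Lambda{2u})-\varepsilon\alpha$ and $F_t^u\ge f(\frac\Lambda{2u})-\varepsilon\alpha$.*

*(ii) If $N\ge t_u$ and $u\le\delta$, then $F_N^u\ge\big((1-\eta u)^2-\varepsilon\big)\alpha$.*

*Proof.* (i) On $[0,u]$, concavity gives $\log(1-\eta\sigma)\ge(\sigma/u)\log(1-\eta u)$, so $r_t^2\ge e^{-\Lambda\sigma/u}$. The integral of $e^{-\Lambda\sigma/u}$ over $\{\sigma>u\}$ is at most $E_0e^{-\Lambda}=\varepsilon\alpha$. Both claims follow.

(ii) Since $\eta-1=1-\eta\delta\le1-\eta u$, we have $|1-\eta\sigma|\le1-\eta u$ for $u<\sigma\le1$. Hence $F_{N-1}^u\ge\alpha-E_0(1-\eta u)^{2N-2}$, and
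$$F_N^u\ge(1-\eta u)^2F_{N-1}^u\ge(1-\eta u)^2\alpha-E_0(1-\eta u)^{2N}.$$
The last term is at most $\varepsilon\alpha$. ∎

### A.4 Combining the bounds

**Proof of Theorem 2(a).** Lemma 7 bounds $E(\theta_b)$. The bound on $E(\theta_s)$ is trivial if $\eta_s\lambda\ge1$. Otherwise we apply Lemma 9 with $u=\lambda\le\delta$. As $\Lambda/(2\lambda)=\tau_\alpha$, either case of the lemma gives $F_N^\lambda\ge c_s\alpha$. Then (8) gives $E(\theta_s)\ge c_s\kappa_\alpha\alpha$.

By the triangle inequality for $\|\cdot\|_U$,
$$\sqrt{R(\theta_b)}\le\sqrt{c_b\alpha}+\sqrt{\rho\alpha},\qquad\sqrt{R(\theta_s)}\ge\sqrt{c_s\kappa_\alpha\alpha/\kappa_U}-\sqrt{\rho\alpha}.$$
Dividing proves (5). ∎

**Proof of Theorem 2(b).** Since $\Lambda\ge\ell\ge1$, we have $\lambda\le\lambda\Lambda\le1/10$, and so $\eta\lambda<1$. When $\delta<\lambda$, we have $\eta>1$, and (4) gives $\omega\le\frac52\lambda$.

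*Lower bound.* Suppose first that $\delta\ge\lambda$, or that $\delta<\lambda$ and $N\ge t_\delta$. Use part (a) in the first case. In the second, use (8) and Lemma 9(ii) with $u=\delta$. Both give
$$E(\theta_N)\ge(1-4\lambda-\varepsilon)D(\tau_\alpha).$$
By Lemma 6, $D(\tau_\alpha)\ge(1-\lambda)[\alpha+D(\tau_\alpha)]\ge(1-\lambda)[\alpha+D(\tau^+)]$, and the claim follows.

It remains to treat $\delta<\lambda$ and $N<t_\delta$. Here $\tau^+=\Lambda/(2\delta)$, and Lemmas 7 and 9(i) give
$$E(\theta_N)\ge F(\theta_N)+(1-\delta)E_N^\delta\ge(1-5\lambda\Lambda)\alpha+(1-\lambda)D(\tau^+)-\varepsilon\alpha .$$
This is at least $(1-5\gamma)[\alpha+D(\tau^+)]$.

*Upper bound when $\tau^->\tau_\alpha$.* In this case $\delta<\lambda$. Lemma 7 and (4) give $E(\theta_N)\le(1+\frac52\lambda\Lambda)\alpha+D(\tau^-)$.

*Upper bound when $\tau^-=\tau_\alpha$.* The inequality $-\log(1-x)\le x/(1-x)$ gives $\eta t_\lambda\ge(1-\eta\lambda)\tau_\alpha$. For $\sigma\le\lambda$ we then have $r_{t_\lambda}^2\le e^{-2\eta t_\lambda\sigma}\le e^{2\lambda\Lambda}e^{-2\tau_\alpha\sigma}$, so
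$$E^\lambda_{t_\lambda}\le e^{2\lambda\Lambda}D(\tau_\alpha). \tag{9}$$

If $N\ge t_\lambda$, split the spectrum at $\lambda$ and $1/\eta$. The first part is bounded by (9). The second contributes at most $E_0(1-\eta\lambda)^{2N}\le\varepsilon\alpha$. On the third, $\sigma>1/2$, so it contributes at most $2\alpha$. Using $\alpha\le\lambda D(\tau_\alpha)$,
$$E(\theta_N)\le\alpha+(e^{2\lambda\Lambda}+2\lambda)D(\tau_\alpha).$$

If $N<t_\lambda$, Lemma 9(i) gives $\alpha\ge F_N^\lambda\ge F^\lambda_{t_\lambda}\ge(1-\varepsilon)\alpha$. The set $\{\sigma>\lambda\}$ then carries loss at most $\varepsilon\alpha$, and contributes at most $\varepsilon\alpha/\lambda\le\varepsilon D(\tau_\alpha)$ to $E(\theta_N)$. The ratio $F_t^\lambda/E_t^\lambda$ is the mean of $\sigma$ under the normalized measure $\mathbf 1_{[0,\lambda]}r_t^2d\mu$. Its derivative in $t$ is $2\operatorname{Cov}(\sigma,\log(1-\eta\sigma))\le0$. Hence $E_N^\lambda\le F_N^\lambda E_{t_\lambda}^\lambda/F_{t_\lambda}^\lambda$, and (9) gives
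$$E(\theta_N)\le\Big(\frac{e^{2\lambda\Lambda}}{1-\varepsilon}+\varepsilon\Big)D(\tau_\alpha).$$

In both cases the coefficient of $D(\tau_\alpha)$ is at most $e^{2\gamma}+2\gamma\le1+5\gamma$. ∎

### A.5 Optimality

Let $T$ be injective, $\nu^\star=\theta^\star$ and $U=P_1+(I-P_1)/\kappa_U$. As $\eta_b\to2$, we have $c_b\to1$ by (4), since $D(\infty)=0$. Also $N\to\infty$, so $r_N\to0$ pointwise on $(0,1)$. By dominated convergence, $(I-P_1)(\theta_b-\theta^\star)\to0$. Lemma 7 gives $F(\theta_b)\to\alpha$, and hence $R(\theta_b)\to\alpha$.

As $\eta_s\to0$, we have $r_{\lfloor\tau/\eta_s\rfloor}(\sigma)\to e^{-\tau\sigma}$, uniformly for $\sigma\in[0,1]$ and bounded $\tau$. Since $f$ is strictly decreasing, $\eta_sN\to\tau_\alpha$. Therefore
$$R(\theta_s)\to\frac{D(\tau_\alpha)+(\kappa_U-1)w_1e^{-2\tau_\alpha}}{\kappa_U}\le\alpha\,\frac{\kappa_\alpha+\kappa_U-1}{\kappa_U}.$$

## B The finite-dimensional case

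Under (3), and when $c_s\kappa_\alpha>\kappa_T/72$, inequality (5) gives $R(\theta_b)\le C(\kappa_U/\kappa_T)R(\theta_s)$ with
$$C=\left(\frac{\sqrt{c_b}+1/2}{\sqrt{c_s\kappa_\alpha/\kappa_T}-1/\sqrt{72}}\right)^2 .$$
For $\alpha<w_n$, the second inequality of (7) with $u=\sigma_n$ gives
$$\lambda\le\sigma_n\Big(1+\frac{\log(E_0/(\varepsilon w_n))}{\log(w_n/\alpha)}\Big). \tag{10}$$

**Proof of Corollary 3(i).** We have $\alpha<\min\{w_1,w_n\}$. Take $\varepsilon=1/100$. By (10), $\lambda\le2\sigma_n$. Hence $\eta_s\le2/(1+\lambda)$, $\kappa_\alpha\ge1/\lambda\ge\kappa_T/2$, and $\eta_s\lambda\le4\sigma_n/(1+2\sigma_n)\le1/9$. Thus $c_s\kappa_\alpha\ge0.39\,\kappa_T$.

Since $\delta_b\le\sigma_n/2$, we have $(1-\eta_b\sigma)_+\le(1-\eta_b\delta_b)^2=e^{-2\omega}$ on the spectrum. So $\Delta\le E_0(\alpha/w_1)^2\le\alpha/100$. Moreover $\ell\ge\log(F_0/w_1)$ and $\omega\le\log(69/67)<0.03$. Thus $c_b\le1.04$, and $C\le10$. ∎

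**The threshold $\alpha_1$.** Let $\iota_i$ be the coordinates of $\theta_0-\theta^\star$ in the eigenbasis. We need only the following consequence of the definition of $\alpha_1$ in Beugnot et al. (2022, Appendix A), obtained by dropping terms:
$$\alpha_1\le w_nB^{-1/\min\{g_s,g_b\}},$$
where
$$B=\frac{4\kappa_T\|\theta_0-\theta^\star\|^2}{\min\{\iota_1^2,\iota_n^2\}},\qquad g_s=\log\frac{1-\eta_s\sigma_n}{1-\eta_s\sigma_{n-1}},\qquad g_b=\log\frac{\eta_b-1}{1-\eta_b\sigma_n}.$$
For $\kappa_T>2$ we have $\omega+g_b=-\log(1-\eta_b\sigma_n)\le2/(\kappa_T-2)$. Together with $B\ge4\kappa_T$, this gives the bound on $\alpha_1$ quoted in the introduction.

**Proof of Corollary 3(ii).** Here $\omega+g_b\le1/16$ and $B\ge\max\{136,E_0/w_1,E_0/w_n\}$. In particular $\log(w_n/\alpha)\ge16\log B$, so (7) gives $\kappa_\alpha\ge\frac{16}{17}\kappa_T$.

Take $\varepsilon=1/B$. By (10), $\lambda\le\sigma_n(1+2\min\{g_s,1/16\})\le\frac98\sigma_n$. We claim that $\lambda\le\sigma_{n-1}$. This is clear if $\sigma_{n-1}\ge\frac98\sigma_n$. Otherwise $\eta_s\sigma_{n-1}<1/3$, so $g_s\le3(\sigma_{n-1}-\sigma_n)$, and the claim follows from $6\sigma_n<1$. Hence $\eta_s\le2/(1+\lambda)$. Moreover $c_s\ge(1-9/136)^2-1/136$, so $c_s\kappa_\alpha\ge0.81\,\kappa_T$.

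Since $w_n\le Bw_1$, we have $\ell\ge(1/g_b-1)\log B\ge15\log B$. Thus Assumption 2 holds, and the middle term of $c_b$ is at most $1/240$. Finally,
$$\frac\Delta\alpha\le\frac{E_0}{\alpha}e^{-2(\omega+g_b)t_*}=\frac{E_0}{w_1}e^{-g_b\ell/\omega}\le B^{1-(1-g_b)/\omega}\le B^{-14}.$$
So $c_b\le1.01$, and $C\le4$. ∎

**Some restriction on $\eta_s$ is needed.** Take eigenvalues $(1,1/4,10^{-3})$, $\iota=(1,1,1)$, $U=I$ and $\nu^\star=\theta^\star$. Let $\bar\eta=2/(1+\sigma_3)$ and fix $\eta_b\in(\bar\eta,2)$. The threshold $\alpha_1$ has a positive limit as $\eta_s\uparrow\bar\eta$; fix $\alpha$ below this limit.

At step $\bar\eta$ the top coordinate has the largest attenuation coefficient, so $E(\theta_t)\le3F(\theta_t)$ for all $t$. The stopping time is bounded near $\bar\eta$. By continuity, $R(\theta_s)\le4\alpha$ for $\eta_s<\bar\eta$ close enough to $\bar\eta$. For both runs, log-convexity gives $F(\theta_N)\ge\alpha F(\theta_1)/F_0\ge\alpha/2$, so the condition on the final losses holds. Yet $R(\theta_b)\ge F(\theta_b)\ge R(\theta_s)/8$, whereas (2) would give a factor $0.034$.

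## C Regression tasks

We prove Theorem 4. Write $\eta=2/(1+\delta_n)$, and let $h=\eta/\|T\|$ be the step. Let $\tilde\theta_t$ be the iterates started at $0$ for the noiseless loss $\tilde F(\theta)=\frac12\|\theta-\nu^\star\|_T^2$. For fixed $c>0$, let $N(c)$ be their stopping time at level $c\alpha_n$. These objects depend only on the inputs. We will use
$$M_n/n=o(\alpha_n),\qquad M_n^p/n=o(\alpha_n),\qquad M_n^{1+p}/n=\psi_n .$$

**The empirical flow.** For fixed $z$, independence gives $\mathbb E\|(T-\Sigma)z\|^2\le C_K^2\|z\|_\Sigma^2/n$. Duhamel's formula reads
$$(e^{-\tau T}-e^{-\tau\Sigma})\nu^\star=\int_0^\tau e^{-(\tau-u)T}(\Sigma-T)e^{-u\Sigma}\nu^\star\,du .$$
Since $\int_0^\infty\|e^{-u\Sigma}\nu^\star\|_\Sigma^2\,du\le\|\nu^\star\|^2$, Cauchy–Schwarz yields
$$\mathbb E\sup_{\tau\le M}\|(e^{-\tau T}-e^{-\tau\Sigma})\nu^\star\|\le C_K\|\nu^\star\|\sqrt{M/n}.$$
Let $D,f$ be the flow curves for the operator $T/\|T\|$ and the minimizer $\nu^\star$. By the law of large numbers, $\|T-\Sigma\|\to0$ and $\|T\|\to1$ in probability. Hence, for possibly random $\tau\to\infty$ with $\tau=O_P(M_n)$,
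$$\sqrt{D(\tau)}=(1+o_P(1))\sqrt{A\tau^{-\beta}}+o_P(\sqrt{\alpha_n}). \tag{11}$$

The function $f=-D'/2$ is decreasing, so for fixed $0<u<u'$,
$$f(u'\tau_n^0)\le\frac{D(u\tau_n^0)-D(u'\tau_n^0)}{2(u'-u)\tau_n^0}\le f(u\tau_n^0).$$
By (11) and $\alpha_n=o((\tau_n^0)^{-\beta})$, the middle term divided by $\alpha_n$ tends in probability to $(u^{-\beta}-u'^{-\beta})/(\beta(u'-u))$. Letting each endpoint approach the other gives $f(u\tau_n^0)/\alpha_n\to u^{-1-\beta}$ in probability. The flow therefore reaches the level $c\alpha_n/\|T\|$ at time $(1+o_P(1))c^{-1/(1+\beta)}\tau_n^0$.

**The noiseless run.** Apply Theorem 2(b) to $T/\|T\|$ at this level, with $\varepsilon=1/\log(1/\alpha_n)$. The top eigenvalue of $\Sigma$ is simple and isolated, so $w_1$ converges in probability to a positive constant. Thus $\ell$ and $\Lambda$ are both $(1+o_P(1))\log(1/\alpha_n)$, and $\gamma=o_P(1)$. The factor $1-\delta_n$ affects $\tau^-$ only when $\delta_n\le\lambda=o_P(1)$. So $\tau^\pm=(1+o_P(1))\tau_n(c)$, where
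$$\tau_n(c)=\max\Big\{c^{-1/(1+\beta)}\tau_n^0,\frac{\log(1/\alpha_n)}{2\delta_n}\Big\}.$$
Combining (6) and (11),
$$R(\tilde\theta_{N(c)})=(1+o_P(1))\big(c\alpha_n+A\tau_n(c)^{-\beta}\big). \tag{12}$$
Splitting the spectrum at $1/\eta$ also gives $\tilde F(\tilde\theta_t)/\|T\|\le f(\eta t)+E_0e^{-2\eta\delta_nt}$. Hence, for some constant $K$ depending on $c$, we have $hN(c)\le M:=KM_n$ with probability tending to one.

**Adding the noise.** Put $\xi=\frac1n\sum_i(y_i-\nu^\star(x_i))\phi(x_i)$ and $G_t=h\sum_{k<t}(I-hT)^k$. Then
$$\hat F(\theta)-\hat F(\nu^\star)=\tilde F(\theta)-\langle\xi,\theta-\nu^\star\rangle, \tag{13}$$
and $\theta_t=\tilde\theta_t+G_t\xi$. Using $TG_t=I-(I-hT)^t$ in (13) gives
$$\hat F(\theta_t)-\hat F(\nu^\star)=\tilde F(\tilde\theta_t)+\langle\xi,(I-hT)^{2t}\nu^\star\rangle-\tfrac12\langle\xi,G_{2t}\xi\rangle. \tag{14}$$

Given the inputs, $\xi$ is centered with covariance at most $vT/n$. Let $ht\le M$. At an eigenvalue $\sigma$ of $T$, the eigenvalue of $G_t$ lies in $[0,\min\{M,2/\sigma\}]$, and that of $G_{2t}$ lies in $[0,\min\{2M,1/\sigma\}]$. Both are at most $3/(\sigma+1/M)$. By concavity of $T\mapsto\operatorname{tr}T(T+1/M)^{-1}$ and Jensen's inequality, the expectation of this trace is $O(M^p)$. Markov's inequality now gives
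$$\sup_{ht\le M}\|G_t\xi\|^2\le9\|(T+1/M)^{-1}\xi\|^2=O_P(M^{1+p}/n)=O_P(\psi_n), \tag{15}$$
$$\sup_{ht\le M}\langle\xi,G_{2t}\xi\rangle\le3\langle\xi,(T+1/M)^{-1}\xi\rangle=O_P(M^p/n)=o_P(\alpha_n).$$
If $t$ depends only on the inputs, the middle term of (14) has conditional second moment at most $2v\tilde F(\tilde\theta_t)/n$. Since $n\alpha_n\to\infty$, this term is $o_P\big(\tilde F(\tilde\theta_t)+\alpha_n\big)$.

Fix $\zeta\in(0,1)$, and take $K$ as above for $c=1-\zeta$. With probability tending to one, (14) is below $\alpha_n$ at $t=N(1-\zeta)$ and above $\alpha_n$ at $t=N(1+\zeta)-1$. Since $h<2/\|T\|$, both $\hat F(\theta_t)$ and $R(\tilde\theta_t)$ are nonincreasing. The actual stopping time $\hat N$ thus lies between $N(1+\zeta)$ and $N(1-\zeta)$, and $R(\tilde\theta_{\hat N})$ lies between the two corresponding values of (12). As $\zeta$ is arbitrary,
$$R(\tilde\theta_{\hat N})=(1+o_P(1))(\alpha_n+A\tau_n^{-\beta}).$$
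The triangle inequality and (15) conclude the proof. ∎

## D Low-noise classification tasks

**Proof of Proposition 5(i).** The features lie in $(\ker\Sigma)^\perp$ almost surely, so we may project on this space and assume that $\Sigma$ is injective. Consider gradient descent on the population loss $\frac12\|\theta-\nu^\star\|_\Sigma^2$, with stopping time $N$. Since $c_b\to1$ as $\eta\to2$, we have $c_b\alpha<m^2/(2C_K^2)$ for $\eta$ close to $2$. Fix such an $\eta$.

By Lemma 7 and monotonicity, the iterates $N$ and $N+1$ are at distance strictly less than $m/C_K$ from $\nu^\star$. The loss is strictly above $\alpha$ before time $N$, and strictly below $\alpha$ at time $N+1$.

By (13), the empirical iterates up to time $N+1$ and their values of $\hat F-\hat F(\nu^\star)$ are continuous functions of $(T,\xi)$. They equal their population counterparts at $(\Sigma,0)$. The strict inequalities above therefore persist on a neighborhood of $(\Sigma,0)$ that does not depend on $n$. On it, the run stops at time $N$ or $N+1$, and its output satisfies $|\hat\theta(x)-\nu^\star(x)|<m$. So $\hat\theta$ has the sign of $\nu^\star$ almost surely.

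The mean of $n$ i.i.d. centered Hilbert-valued vectors of norm at most $b$ has norm larger than $u$ with probability at most $2e^{-nu^2/(2b^2)}$ (Pinelis, 1994). We conclude by applying this to $\xi$, and to $T-\Sigma$ in Hilbert–Schmidt norm. ∎

**Proof of Proposition 5(ii).** Let $q=\alpha/2$. Take two inputs, with probabilities $1-q$ and $q$, labels $+1$ and $-1$, and features $z(1,0)$ and $z(1/2,\sqrt3/2)$. The scalar $z>0$ ensures $\|\Sigma\|=1$ and tends to $1$ as $q\to0$. Then $\nu^\star=(1,-\sqrt3)/z$ and $m=1$. Since $C_K\to1$ and $w_1\to1/2$, part (i) applies for small $q$.

With probability tending to one as $n\to\infty$, the frequency $\hat q$ of the second input lies in $[q/2,5q/4]$. The following limits as $q\to0$ are uniform on this event. The eigenvectors of $T$ tend to the coordinate axes, $\sigma_1\to1$, and $\sigma_2=\det T/\sigma_1\sim3\hat q/4$. The initial loss on the second eigenvector is thus asymptotic to $9\hat q/8$, and is below $3q/2$ for small $q$.

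The run therefore stops at the latest when the loss on the first eigenvector reaches $q/2$. For $\eta\le1.9$ and small $q$, we have $|1-\eta\sigma_1|\le e^{-\eta/25}$, so $\eta N=O(\log(1/q))$. The second eigen-coordinate of $\theta_N$ is then $O(\eta N\sigma_2)=O(q\log(1/q))$. The first is within $O(\sqrt q)$ of that of $\nu^\star$, because the final loss is at most $2q$.

Hence $\theta_N\to(1,0)$ uniformly in $\eta\le1.9$, and its prediction at the second input tends to $1/2$. For small $q$ this input is misclassified, and the excess error is at least $q=\alpha/2$. ∎
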